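\documentclass[12pt,a4paper,headings=small,oneside]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rL}{\rho_{\mathrm L}}
\newcommand{\hrL}{\hat\rho_{\mathrm L}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Lancaster correlation for time series -- limit theory under the exact mixing condition}
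\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holzmann and Klar derived the asymptotic distribution of the rank estimator of their Lancaster correlation for independent observations with continuous margins. We extend this theorem to stationary sequences, with any copula and with ties allowed, whose strong mixing coefficients satisfy $\sum_k\alpha_k(\log k)^4<\infty$. The approximation is uniform over the underlying process and yields uniformly valid confidence intervals. If the linear component of the coefficient dominates, the exponent $4$ can be lowered to $2$ in the limit theorem. Both conditions are exact: for every decreasing sequence that violates them there is a process, mixing at least that fast, for which the theorem fails. When the first series diverges, no estimator at all is uniformly root-$n$ consistent. The proof rests on a finite-sample bound which shows that bivariate rank statistics with smooth unbounded scores are asymptotically linear under the condition that Doukhan, Massart and Rio found for ordinary partial sums.
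\end{abstract}

\section{Introduction}

The association between two quantities must often be assessed from observations that are themselves dependent over time. Financial returns are a standard example. Consecutive returns are nearly uncorrelated while their squares are not, so the coefficients of Pearson, Spearman and Kendall miss the dependence. The maximum correlation of \citet{gebelein} detects it, but is difficult to estimate.

\citet{hk} proposed the Lancaster correlation $\rL=\max(|\rho_1|,|\rho_2|)$ as a tractable substitute. Here $\rho_1$ is the correlation of the normal scores of the two variables and $\rho_2$ is the correlation of their squares. It equals the maximum correlation on the class of distributions described by \citet{sb}. Their Proposition 2 and Theorem 3 give the limit law of the rank estimator $\hrL$ for an i.i.d.\ sample from a fixed distribution with continuous margins. Their data examples, hourly returns and salaries against years of service, involve serial dependence and ties, respectively, and so fall outside these assumptions.

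We remove both restrictions, make the approximation uniform, and determine exactly how much serial dependence the theorem tolerates. More formally, let the strong mixing coefficients be bounded by a nonincreasing sequence $(a_k)$, and for $p=1,2$ consider the condition
\begin{equation}
\sum_{k\ge1}a_k\,(\log k)^{2p}<\infty.\tag{$\mathrm M_p$}
\end{equation}
The limit theorem holds for all such processes if and only if $(\mathrm M_2)$ is satisfied. It holds for all such processes with $|\rho_1|>|\rho_2|$ if and only if $(\mathrm M_1)$ is satisfied. Thus, in general, the rate $k^{-1}(\log k)^{-c}$ suffices precisely for $c>5$. Moreover, $(\mathrm M_2)$ is necessary and sufficient for the existence of any uniformly root-$n$ consistent estimator of $\rL$.

The main step is a linearization of rank statistics with unbounded scores. For independent observations such results go back to \citet{cs} and, in the bivariate case, to \citet{rsz}; \citet{zhao} gives finite-sample bounds for normal scores under a Gaussian copula. Early versions for mixing sequences include \citet{fm} and \citet{hp}. Bounded scores can be handled through the empirical copula process \citep{bv,rwz}, and \citet{pww} treat the classical rank correlations for time series with ties. The closest result we know is that of \citet{bbv}. They allow unbounded scores, not necessarily of product form, but require geometric mixing, continuous margins and bounds on the second derivatives of the copula. Our bound is for products of smooth scores and needs none of these three assumptions. Its only requirement is the summability condition of \citet{dmr}, applied to an envelope of the scores.

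The paper is organized as follows. Section \ref{sec2} defines the coefficient for arbitrary margins. Section \ref{sec3} contains the linearization, the limit theorem and its consequences for confidence intervals and tests. Section \ref{sec4} shows that the mixing conditions cannot be weakened, and Section \ref{sec5} concludes. All proofs are in the appendix.

\section{The Lancaster correlation coefficient of a stationary sequence}\label{sec2}

Let $Z_i=(X_i,Y_i)$, $i\in\Z$, be strictly stationary, write $Z=(X,Y)$ for $Z_0$, and put
\[
\alpha_k=\sup\big\{|\PP(A\cap B)-\PP(A)\PP(B)|:\ A\in\sigma(Z_i,\,i\le0),\ B\in\sigma(Z_i,\,i\ge k)\big\},\quad k\ge1.
\]
Throughout, $a=(a_k)_{k\ge0}$ is a nonnegative nonincreasing sequence with $a_0=1$, and $\alpha_k\le a_k$ for $k\ge1$.

Let $W,W'$ be uniform on $(0,1)$, independent of each other and of $Z$, and set
\[
U=F_X(X-)+W\,\big(F_X(X)-F_X(X-)\big).
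\]
Define $V$ from $Y$ and $W'$ in the same way. Both are uniformly distributed \citep{rue}. Denote the standard normal density and distribution function by $\varphi$ and $\Phi$. With $H_1(x)=x$ and $H_2(x)=(x^2-1)/\sqrt2$, let $J_p=H_p\circ\Phi^{-1}$.

We define $\rho_p$ as the Pearson correlation of the scores $\Ex[J_p(U)\mid X]$ and $\Ex[J_p(V)\mid Y]$, and put $\rL=\max(|\rho_1|,|\rho_2|)$. The variances $\tau_p^X,\tau_p^Y$ of the scores are assumed positive. Since $\int_0^uJ_p$ can vanish only for $u\in\{0,1/2,1\}$, this excludes only constant variables and variables with two equally likely values. For continuous margins all four variances equal $1$, and $\rL$ is the coefficient of \citet{hk}.

For $0<\tau\le1$, let $\cP(a,\tau)$ be the class of all stationary sequences with $\alpha_k\le a_k$ whose four score variances are at least $\tau$. It contains every sequence with $\alpha_k\le a_k$ and continuous margins.

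By a \emph{Lancaster law} we mean a mixture of standard bivariate normal distributions over correlations in $(-1,1)$. By Mehler's formula this covers the class of \citet{sb}. For such a law, $\Ex[H_p(Y)\mid X]=\rho_pH_p(X)$ with $|\rho_p|<1$, and the same holds with $X$ and $Y$ interchanged.

\section{Rank estimation and asymptotic inference}\label{sec3}

We observe $Z_1,\dots,Z_n$. For a function $J$ on $(0,1)$, let $J_i^X$ be the average of $J(j/(n+1))$ over the positions $j$ which the value $X_i$ occupies in the ordered sample, and define $J_i^Y$ likewise. Let $\hat\rho_p$ be the sample correlation of the pairs $(J_i^X,J_i^Y)$ for $J=J_p$, or $0$ if this is undefined, and put
\[
\hrL=\max(|\hat\rho_1|,|\hat\rho_2|).
\]
In the absence of ties this is the rank estimator of \citet{hk}.

We first consider arbitrary twice continuously differentiable $J,K:(0,1)\to\mathbb R$, and set
\[
\hat\theta=\frac1n\sum_{i=1}^nJ_i^XK_i^Y,\qquad\theta=\Ex[J(U)K(V)].
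\]
The influence function will be $\bar h(Z)=\Ex[h(U,V)\mid Z]$, where
\begin{equation}\label{eq:h}
\begin{split}
h(u,v)=J(u)K(v)-\theta&+\Ex\big[(\ind\{u\le U\}-U)J'(U)K(V)\big]\\
&+\Ex\big[(\ind\{v\le V\}-V)J(U)K'(V)\big].
\end{split}
\end{equation}
The growth of the scores is measured by the nonincreasing functions
\[
A_J(u)=|J(\tfrac12)|+|J'(\tfrac12)|+\int_{\{u<s<1-u\}}\min(s,1-s)\,|J''(s)|\,\dd s,\qquad w=A_JA_K
\]
on $(0,1)$. Suppose that $\sum_ka_k<\infty$, and for $x>0$ put
\[
\Gamma(x)=\sum_{k\ge0}\min(a_k,x),\qquad\eps(x)^2=\sum_{k\ge0}\int_0^{\min(a_k,x)}w(u)^2\,\dd u.
\]
The ratio $\Gamma(x)/x$ is continuous and nonincreasing. Hence $nu_n^2=\Gamma(u_n)$ has a unique solution $u_n>0$, and $u_n\le(\Gamma(1)/n)^{1/2}$.

\begin{proposition}\label{prop:lin}
Let $\sum_ka_k<\infty$. If $\int_0^1w<\infty$, then $\Ex|\hat\theta-\theta|\to0$. If
\begin{equation}\label{eq:dmr}
\sum_{k\ge0}\int_0^{a_k}w(u)^2\,\dd u<\infty,
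\end{equation}
then $\bar h(Z)$ is centered and, for a universal constant $c$ and all $n\ge\Gamma(1)$,
\begin{equation}\label{eq:bound}
\sqrt n\ \Ex\Big|\hat\theta-\theta-\frac1n\sum_{i=1}^n\bar h(Z_i)\Big|\le c\sum_{j\ge0}(j+1)^2\,2^{-j/2}\,\eps(2^ju_n).
\end{equation}
The right side depends only on $a$, $w$ and $n$, and tends to zero as $n\to\infty$.
\end{proposition}

Condition \eqref{eq:dmr} is the one under which \citet{dmr} prove the central limit theorem for summands with upper quantile function $w$. For independent observations it reads $\int_0^1w^2<\infty$.

For the normal scores, $J_p''(\Phi(x))=(H_p''(x)+xH_p'(x))/\varphi(x)^2$. Substituting $s=\Phi(x)$ and using $\Phi(-|x|)\le c\,\varphi(x)/(1+|x|)$ gives
\[
A_{J_p}(u)\le c\,(\log(2/u))^{p/2}.
\]
Splitting the $k$th integral in \eqref{eq:dmr} at $u=k^{-2}$ now shows that $(\mathrm M_p)$ implies \eqref{eq:dmr} for $J=K=J_p$. The bound \eqref{eq:bound} also gives rates. If $a_k=\min(1,ck^{-\lambda})$ with $\lambda>1$, then $\Gamma(x)\asymp x^{1-1/\lambda}$ and $\eps(x)^2=O(x^{1-1/\lambda}(\log(2/x))^{2p})$ on $(0,1]$. The expected absolute remainder is then $O(n^{-\lambda/(\lambda+1)}(\log n)^p)$, whatever the copula.

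Let $\bar h_p^{XY},\bar h_p^{XX},\bar h_p^{YY}$ denote $\bar h$ for $J=K=J_p$ and the pairs $(X,Y)$, $(X,X)$, $(Y,Y)$. Put
\[
\psi_p=\frac{\bar h_p^{XY}}{(\tau_p^X\tau_p^Y)^{1/2}}-\frac{\rho_p}2\Big(\frac{\bar h_p^{XX}}{\tau_p^X}+\frac{\bar h_p^{YY}}{\tau_p^Y}\Big),\qquad
\Sigma_{pq}=\sum_{k\in\Z}\Cov\big(\psi_p(Z_0),\psi_q(Z_k)\big).
\]
For $g=J_p$ and $g=J_p^2$, integration by parts gives
\begin{equation}\label{eq:parts}
\int_0^1(\ind\{u\le s\}-s)\,g'(s)\,\dd s=\int_0^1g(s)\,\dd s-g(u).
\end{equation}
It follows that $\psi_p=\bar h_p^{XY}$ for continuous margins, and that for a Lancaster law
\begin{equation}\label{eq:lanc}
\psi_p(x,y)=H_p(x)H_p(y)-\tfrac12\rho_p\big(H_p(x)^2+H_p(y)^2\big).
\end{equation}
We write $\dBL$ for the bounded Lipschitz distance between the laws of two random vectors.

\begin{proposition}\label{prop:clt}
Under \eqref{eq:dmr}, $\sqrt n(\hat\theta-\theta)$ is asymptotically centered normal with variance $\sum_{k\in\Z}\Cov(\bar h(Z_0),\bar h(Z_k))$. Under $(\mathrm M_1)$, $\sqrt n(\hat\rho_1-\rho_1)$ converges in law to $G_1\sim\mathcal N(0,\Sigma_{11})$. Under $(\mathrm M_2)$, the matrix $\Sigma$ is bounded on $\cP(a,\tau)$ and, with $(G_1,G_2)\sim\mathcal N_2(0,\Sigma)$,
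\[
\sup_{\cP(a,\tau)}\dBL\Big(\sqrt n\,(\hat\rho_1-\rho_1,\hat\rho_2-\rho_2),\,(G_1,G_2)\Big)\to0.
\]
In each case the covariance series converge absolutely.
\end{proposition}

This leads to the main result. The limits in (i) and (ii) have the form found by \citet[Theorem 3]{hk}, with the long-run covariance matrix $\Sigma$. Their theorem for the rank estimator is the case of continuous margins and $a_k=0$ for $k\ge1$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item If $|\rho_1|>|\rho_2|$ and $(\mathrm M_1)$ holds, then $\sqrt n(\hrL-\rL)$ converges in law to $G_1$.
\item If $(\mathrm M_2)$ holds, then in the remaining cases $\sqrt n(\hrL-\rL)$ converges in law to
\[
\begin{cases}
G_2,&|\rho_1|<|\rho_2|,\\
\max(G_1,G_2),&\rho_1=\rho_2\ne0,\\
\max(-G_1,G_2),&\rho_1=-\rho_2\ne0,\\
\max(|G_1|,|G_2|),&\rho_1=\rho_2=0.
\end{cases}
\]
\item If $(\mathrm M_2)$ holds, then one approximation is valid across all these cases:
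\[
\sup_{\cP(a,\tau)}\dBL\Big(\sqrt n(\hrL-\rL),\ \max_{p=1,2}|\sqrt n\rho_p+G_p|-\sqrt n\rL\Big)\to0.
\]
\end{enumerate}
\end{theorem}

For confidence intervals we combine subsampling \citep{carlstein,pr} with moment selection in the manner of \citet{as}. Let $b\to\infty$ with $b/n\to0$. Compute $\hat\rho_p^{(l)}$ from the $l$th of the $\lfloor n/b\rfloor$ consecutive blocks of length $b$, ranking within the block. Fix a small $\eta>0$, write $z_q=\Phi^{-1}(q)$, and set
\[
\hat\sigma_p=\max\Big(\eta,\ \operatorname*{median}_l\sqrt b\,|\hat\rho_p^{(l)}-\hat\rho_p|\big/z_{3/4}\Big).
\]
Let $\hat m$ be the number of pairs $(p,e)\in\{1,2\}\times\{-1,1\}$ with $e\hat\rho_p\ge\hrL-n^{-1/2}\log n$. For $\gamma\in(0,1)$ define
\[
I_n=\Big[\max_p\Big(|\hat\rho_p|-z_{1-\gamma/(2\hat m)}\frac{\hat\sigma_p}{\sqrt n}\Big),\ \max_p\Big(|\hat\rho_p|+z_{1-\gamma/2}\frac{\hat\sigma_p}{\sqrt n}\Big)\Big].
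\]

\begin{corollary}\label{cor:ci}
Under $(\mathrm M_2)$,
\[
\liminf_{n\to\infty}\ \inf_{\cP(a,\tau)}\PP(\rL\in I_n)\ge1-\gamma,
\]
and the length of $I_n$ is $O_\PP(n^{-1/2})$ uniformly on $\cP(a,\tau)$. If $|\rho_p|=\rL$ for exactly one $p$ and $\Sigma_{pp}\ge\eta^2$, the coverage probability tends to $1-\gamma$.
\end{corollary}

\begin{remark}[Testing for independence]
Rejecting when $0\notin I_n$ tests the independence of $X_0$ and $Y_0$. Under $(\mathrm M_2)$ the asymptotic level is at most $\gamma$, uniformly on $\cP(a,\tau)$, and the test is consistent whenever $\rL>0$. Critical values for i.i.d.\ data are not valid in general. For two independent Gaussian AR(1) series with parameter $\phi$, \eqref{eq:lanc} gives $\Sigma_{pp}=(1+\phi^{2p})/(1-\phi^{2p})$ in place of $1$.
\end{remark}

\begin{remark}[Lagged pairs]
The results apply to $Z_i=(X_i,X_{i-1})$. For a geometrically mixing series, such as a GARCH process under standard conditions \citep{cc}, nothing further has to be checked about its tails or its copula. If the $X_i$ are i.i.d.\ and continuous, then $\Sigma$ is the identity and $\sqrt n\,\hrL$ has the limiting distribution function $(2\Phi(z)-1)^2$, $z>0$. This agrees with the null theory of serial rank statistics \citep{hip}.
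\end{remark}

\section{Optimality of the mixing conditions}\label{sec4}

For partial sums, the sharpness of conditions like \eqref{eq:dmr} was shown by \citet{dmr} and \citet{bradley}. Ranks damp the effect of extreme observations, so one might hope that $\hrL$ needs less. It does not, even when the law of each single pair is a prescribed Lancaster law. No regularity of $(a_k)$ beyond monotonicity is assumed.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item Let $P$ be a Lancaster law. Put $p=1$ if $|\rho_1|>|\rho_2|$, and $p=2$ otherwise. If $(\mathrm M_p)$ fails, there is a stationary sequence with $Z_0\sim P$ and $\alpha_k\le a_k$ for all $k\ge1$ such that, for every $x>0$,
\[
\limsup_{n\to\infty}\PP\big(\sqrt n(\hrL-\rL)>x\big)\ge\frac12.
\]
\item If $(\mathrm M_2)$ fails, then for every $x>0$,
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\cP(a,1)}\PP\big(\sqrt n\,|T_n-\rL|>x\big)\ge\frac12,
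\]
where the infimum is over all estimators $T_n=T_n(Z_1,\dots,Z_n)$.
\end{enumerate}
\end{theorem}

The exact condition is therefore $(\mathrm M_1)$ for a correlated bivariate normal law. It is $(\mathrm M_2)$ for two independent normal components, and for the symmetric normal mixture NM1 of \citet{hk}.

\section{Concluding remarks}\label{sec5}

Theorems \ref{thm:main} and \ref{thm:sharp} characterize the strong mixing rates under which the Lancaster correlation can be estimated at the parametric rate. Whenever any estimator achieves this rate uniformly on $\cP(a,\tau)$, the original rank estimator does. Proposition \ref{prop:lin} is not tied to this coefficient. It applies equally to Hermite scores of higher degree and to scores growing like a power of $1/u$.

We have not treated the moment-based coefficient of \citet{hk}. It is a function of sample moments, to which known central limit theorems for mixing sequences apply directly. Nor have we studied the finite-sample coverage of $I_n$ or the choice of the block length.

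\part*{Appendix}
\appendix

Below, $c$ denotes positive constants whose value may change. In the proof of Proposition \ref{prop:lin} they are universal.

\section*{Proof of Proposition \ref{prop:lin}}

For a random variable $\xi$ let $Q_\xi(u)=\inf\{x\ge0:\PP(|\xi|>x)\le u\}$. For $0<y\le1$ put
\[
\|\xi\|_y=\int_0^yQ_\xi(u)\,\dd u=\sup\big\{\Ex[|\xi|\zeta]:\ 0\le\zeta\le1,\ \Ex\zeta\le y\big\}.
\]
This is a norm, and conditional expectations do not increase it. If $\tilde w\ge0$ is nonincreasing, then
\begin{equation}\label{eq:hardy}
\|\xi\|_y\le\int_0^y\tilde w\ \text{ for all }y\quad\Longrightarrow\quad\int_0^yQ_\xi^2\le\int_0^y\tilde w\,Q_\xi\le\int_0^y\tilde w^2\ \text{ for all }y.
\end{equation}
This is Hardy's lemma: write first $Q_\xi$ and then $\tilde w$ as a mixture of indicators of initial intervals.

The covariance inequality of \citet{rio93} states that $|\Cov(\xi,\xi')|\le2\int_0^{2\alpha}Q_\xi Q_{\xi'}$, where $\alpha$ is the strong mixing coefficient of $\sigma(\xi)$ and $\sigma(\xi')$. For any stationary sequence with $\alpha_k\le a_k$ it gives
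\begin{equation}\label{eq:rio}
\frac1n\Var\sum_{i=1}^nf(Z_i)\le\sum_{k\in\Z}\big|\Cov(f(Z_0),f(Z_k))\big|\le8\sum_{k\ge0}\int_0^{a_k}Q_{f(Z)}^2.
\end{equation}
Let finitely many functions $f_l$ satisfy $\sum_l|f_l|\le1$ and $\Ex\sum_l|f_l(Z)|\le x$. Apply \eqref{eq:rio} to $\sum_l\pm f_l$ and average over all choices of signs. This yields
\begin{equation}\label{eq:part}
\sum_l\Var\Big(\frac1n\sum_{i=1}^nf_l(Z_i)\Big)\le\frac{8\,\Gamma(x)}n.
\end{equation}
This device, and its combination with dyadic partitions to bound the empirical distribution function, are taken from \citet[Chapter 7]{rio17}.

\medskip\noindent\textit{Breaking ties.}
Define $(U_i,V_i)$ as in Section \ref{sec2}, using i.i.d.\ uniform variables $W_i,W_i'$ independent of the data. This sequence is stationary, and its mixing coefficients are at most $a_k$. Let $R_i$ and $R_i'$ be the ranks of $(X_i,W_i)$ and $(Y_i,W_i')$ in lexicographic order, and put $\hat U_i=R_i/(n+1)$ and $\hat V_i=R_i'/(n+1)$. Then $U_i<U_j$ implies $R_i<R_j$. Hence the empirical distribution function $F_n$ of the $U_i$ satisfies
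\begin{equation}\label{eq:sandwich}
F_n(U_i-)\le\hat U_i\le F_n(U_i).
\end{equation}
Let $C$ be the law of $(U,V)$, let $C_n$ be the empirical measure of the $(U_i,V_i)$, and put $D_n=C_n-C$. We write $Cf$ for $\int f\,\dd C$, and similarly for other measures. Set
\[
\tilde\theta=\frac1n\sum_{i=1}^nJ(\hat U_i)K(\hat V_i).
\]
Given the data, $\tilde\theta$ has expectation $\hat\theta$, and $C_nh$ has expectation $n^{-1}\sum_i\bar h(Z_i)$. By Jensen's inequality it suffices to bound $\tilde\theta-\theta$ and $\tilde\theta-\theta-C_nh$ in $L_1$.

\medskip\noindent\textit{Hinge scores.}
For $0<s\le1$ let $\ell_s(u)=(1-u/s)_+$, with derivative $-\ind\{u\le s\}/s$. Write $\tilde\theta_{s,t}$, $\theta_{s,t}$ and $h_{s,t}$ for the quantities belonging to $J=\ell_s$ and $K=\ell_t$, and put $r=\min(s,t)$.

\begin{lemma}\label{lem:hinge}
Let $r\ge u_n$, $\beta=\Gamma(r)/(nr)$ and $M=\lceil\log_2(r/\beta)\rceil$. Then
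\[
\Ex\big|\tilde\theta_{s,t}-\theta_{s,t}-C_nh_{s,t}\big|\le c\,(M+1)^2\beta.
\]
\end{lemma}

\begin{proof}
We have $1/n\le\beta\le r$, $2^{-M}r\le\beta$ and $\Gamma(s)/n\le s\beta$. Put $f(u,v)=\ind\{u\le s\}\ell_t(v)$, so that $Cf\le r$, and
\[
d_i=\ell_s(\hat U_i)-\ell_s(U_i),\qquad\kappa_i=d_i+\ind\{U_i\le s\}(\hat U_i-U_i)/s.
\]
Primes denote the corresponding quantities with the two coordinates interchanged. By \eqref{eq:h},
\[
\tilde\theta_{s,t}-\theta_{s,t}-C_nh_{s,t}=B_1+B_2+B_2'-B_3/s-B_3'/t,
\]
where
\begin{gather*}
B_1=\frac1n\sum_id_id_i',\qquad B_2=\frac1n\sum_i\kappa_i\,\ell_t(V_i),\\
B_3=\frac1n\sum_i(\hat U_i-U_i)f(U_i,V_i)-\int(F_n(u)-u)f(u,v)\,\dd C(u,v).
\end{gather*}

For $0\le l\le M$, let $\cD_l$ be the partition of $(0,s]$ into $2^l$ left-open intervals of equal length. We identify an interval $I$ with $I\times(0,1)$. By \eqref{eq:part},
\begin{equation}\label{eq:levels}
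\Ex\sum_{I\in\cD_l}D_n(I)^2\le8s\beta,\qquad\Ex\sum_{I\in\cD_l}D_n(f\ind_I)^2\le8s\beta.
\end{equation}
Set
\[
\Xi=\sum_{l=0}^M\max_{I\in\cD_l}|D_n(I)|,\qquad\Delta=2^{-M}+\Xi/s,\qquad\Delta_*=\max(\Delta,\Delta').
\]
Then \eqref{eq:levels} gives
\begin{equation}\label{eq:Xi}
\Ex\,\Xi^2\le8(M+1)^2s\beta,\qquad r\,\Ex\Delta_*^2\le c\,(M+1)^2\beta.
\end{equation}
If $x$ is an endpoint of a cell of $\cD_M$, then $(0,x]$ is a disjoint union of at most one cell from each level, so $|F_n(x)-x|\le\Xi$. By monotonicity, $|F_n(u)-u|$ and $|F_n(u-)-u|$ are at most $s\Delta$ for $u\le s$. With \eqref{eq:sandwich} we get $|\hat U_i-U_i|\le s\Delta$ if $U_i\le s$, and $\hat U_i\ge s-s\Delta$ otherwise. Therefore
\[
|d_i|\le\min(\Delta,1),\qquad|\kappa_i|\le\Delta.
\]
Only indices in
\[
\cS=\{i:\ \min(U_i,\hat U_i)\le s,\ \min(V_i,\hat V_i)\le t\}
\]
contribute to $B_1$ and $B_2$. We have $|\cS|/n\le\min(F_n(s)+2s,\,F_n'(t)+2t)$. Thus $|\cS|/n\le r(3+\Delta_*)$ and $\Ex|\cS|/n\le3r$.

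\emph{The term $B_1$.} By the preceding bounds, $|B_1|\le\min(\Delta_*,1)^2\,r(3+\Delta_*)\le4r\Delta_*^2$, and \eqref{eq:Xi} applies.

\emph{The term $B_2$.} We have $\kappa_i=0$ unless $i$ lies in exactly one of the sets $\{i:U_i\le s\}$ and $\{i:\hat U_i\le s\}$. Both are initial segments in the order of the ranks, and their sizes differ by at most $n\Xi+1$. Hence
\[
|B_2|\le2^{-M}\frac{|\cS|}n+\frac\Xi s\Big(\Xi+\frac1n\Big)\le2^{-M}\frac{|\cS|}n+\frac{2\,\Xi^2}s+\frac1{n^2s}.
\]
Since $ns\ge1$, the last term is at most $\beta$. So $\Ex|B_2|\le c(M+1)^2\beta$.

\emph{The term $B_3$.} For $u\in I\in\cD_M$ put $\chi(u)=F_n(x)-x$, where $x$ is the left endpoint of $I$. For $u\in I$ and $U_i\in I$, both $|F_n(u)-u-\chi(u)|$ and $|\hat U_i-U_i-\chi(U_i)|$ are at most $2^{-M}s+|D_n(I)|$. Consequently,
\[
|B_3-D_n(\chi f)|\le2^{-M}s\,(C_nf+Cf)+\sum_{I\in\cD_M}|D_n(I)|\,\big(2\,C(f\ind_I)+|D_n(f\ind_I)|\big).
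\]
Here $\sum_IC(f\ind_I)^2\le2^{-M}s\,Cf\le s\beta$. By \eqref{eq:levels} and the Cauchy--Schwarz inequality, the right side has expectation at most $cs\beta$. Finally, the binary expansion of the left endpoints gives
\[
D_n(\chi f)=\sum_{l=1}^M\sum_{(I^-,I^+)}D_n(I^-)\,D_n(f\ind_{I^+}),
\]
where the inner sum is over the left and right halves $I^-,I^+$ of the cells of $\cD_{l-1}$. By \eqref{eq:levels} again, $\Ex|D_n(\chi f)|\le8Ms\beta$. The primed terms are bounded in the same way.
\end{proof}

Two further bounds hold for all $s,t$:
\begin{equation}\label{eq:crude}
|\tilde\theta_{s,t}-\theta_{s,t}|\le2r,\qquad\|h_{s,t}(U,V)\|_y\le6\min(y,r).
\end{equation}
The first follows from $0\le\tilde\theta_{s,t}\le2r$ and $0\le\theta_{s,t}\le r$. For the second, note that $h_{s,t}$ is the centered version of
\[
\ell_s(u)\ell_t(v)-s^{-1}\Ex[\ind\{u\le U\le s\}\ell_t(V)]-t^{-1}\Ex[\ind\{v\le V\le t\}\ell_s(U)].
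\]
Each of these three functions takes values in $[0,1]$ and has mean at most $r$, so its norm is at most $\min(y,r)$. Centering at most doubles the norm.

\medskip\noindent\textit{General scores.}
Taylor's formula at $1/2$ gives
\[
J(u)=\int\ell_s(u)\,\mu_0(\dd s)+\int\ell_s(1-u)\,\mu_1(\dd s).
\]
Here $\mu_0$ has density $sJ''(s)$ on $(0,1/2)$ and mass $J(\frac12)-\frac12J'(\frac12)$ at $1$, while $\mu_1$ has density $sJ''(1-s)$ on $(0,1/2)$ and mass $J(\frac12)+\frac12J'(\frac12)$ at $1$. The total variation of each on $(u,1]$ is at most $A_J(u)$. Decompose $K$ in the same way.

The quantities $\tilde\theta$, $\theta$ and $h$ are bilinear in $(J,K)$. The reflection $(U_i,R_i)\mapsto(1-U_i,n+1-R_i)$ preserves the form of \eqref{eq:h} and all properties of the ranks used above. At the cost of a factor $4$, we may therefore assume that $J=\int\ell_s\,\mu(\dd s)$ and $K=\int\ell_t\,\mu'(\dd t)$, where $\Lambda=\mu\otimes\mu'$ satisfies $|\Lambda|\{r>u\}\le w(u)$. In particular,
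\begin{equation}\label{eq:layer}
\int_{\{r\le x\}}\min(y,r)\,\dd|\Lambda|\le\int_0^{\min(x,y)}w,\qquad0<x,y\le1.
\end{equation}
Now $\tilde\theta$, $\theta$ and $h(u,v)$ are the $\Lambda$-integrals of $\tilde\theta_{s,t}$, $\theta_{s,t}$ and $h_{s,t}(u,v)$. Fubini's theorem applies because $\int r\,\dd|\Lambda|\le\int_0^1w<\infty$, and because $|\ind\{u\le U\}-U|\le U/u$ bounds the absolute expectations in $h_{s,t}(u,v)$ by $r/u$ and $r/v$. By \eqref{eq:crude} and \eqref{eq:layer}, $h(U,V)$ is integrable and centered. Restoring the factor $4$, we obtain for the original scores
\begin{equation}\label{eq:hnorm}
\|\bar h(Z)\|_y\le24\int_0^yw.
\end{equation}

To prove consistency, fix $x\in(0,1)$. The pairs with $r\le x$ contribute at most $2\int_0^xw$ to $|\tilde\theta-\theta|$. The pairs with $r>x$ have finite mass, and $\Ex|\tilde\theta_{s,t}-\theta_{s,t}|\to0$ uniformly over them by Lemma \ref{lem:hinge} and \eqref{eq:rio}. Now let $x\to0$.

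To prove \eqref{eq:bound}, note that $u_n\le1$. Since $w$ is nonincreasing,
\begin{equation}\label{eq:eps}
\Gamma(x)\,w(x)^2\le\Gamma(x)\Big(\frac1x\int_0^xw\Big)^2\le\frac{\Gamma(x)}x\int_0^xw^2\le\eps(x)^2.
\end{equation}
Consider first the pairs with $r\le u_n$. As $\sqrt n=\Gamma(u_n)^{1/2}/u_n$, their contribution to $\sqrt n|\tilde\theta-\theta|$ is at most $2\sqrt n\int_0^{u_n}w\le2\eps(u_n)$. Their contribution $h_0$ to $h$ is centered and satisfies $\|h_0(U,V)\|_y\le6\int_0^yw\ind_{(0,u_n)}$. By \eqref{eq:hardy} and \eqref{eq:rio}, $\sqrt n\,\Ex|C_nh_0|\le c\,\eps(u_n)$.

Next let $2^ju_n<r\le2^{j+1}u_n$ with $j\ge0$, and put $\delta=(\beta/r)^{1/2}$. Since $\Gamma(r)/r\le\Gamma(u_n)/u_n=nu_n$, we have $\delta\le2^{-j/2}$. Moreover,
\[
\sqrt n\,\beta=\delta\,\Gamma(r)^{1/2},\qquad\Gamma(r)\le2\Gamma(2^ju_n),\qquad M+1\le2+2\log_2(1/\delta).
\]
Lemma \ref{lem:hinge} thus yields
\[
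\sqrt n\ \Ex\big|\tilde\theta_{s,t}-\theta_{s,t}-C_nh_{s,t}\big|\le c\,(j+1)^2\,2^{-j/2}\,\Gamma(2^ju_n)^{1/2}.
\]
These pairs have mass at most $w(2^ju_n)$. Applying \eqref{eq:eps} and summing over $j$ proves \eqref{eq:bound}. Under \eqref{eq:dmr}, $\eps$ is bounded and $\eps(0+)=0$, so the right side of \eqref{eq:bound} tends to zero by dominated convergence. \qed

\section*{Proof of Proposition \ref{prop:clt}}

We need the central limit theorem of \citet{dmr} in a uniform version. It follows by the classical blocking argument \citep[Chapter 18]{il}.

\begin{lemma}\label{lem:clt}
Assume $\sum_ka_k<\infty$ and \eqref{eq:dmr}. Write $S_n=\sum_{i=1}^nf(Z_i)$ and $\sigma_f^2=\sum_{k\in\Z}\Cov(f(Z_0),f(Z_k))$. For each real $t$,
\[
\Ex\exp(\mathrm itS_n/\sqrt n)-\exp(-t^2\sigma_f^2/2)\to0,
\]
uniformly over all stationary sequences with $\alpha_k\le a_k$ and all centered $f$ with $\|f(Z)\|_y\le\int_0^yw$ for all $y$.
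\end{lemma}

\begin{proof}
The quantile function of $f\ind\{|f|>B\}$ is at most $Q_{f(Z)}$ and vanishes beyond $y_B=B^{-1}\int_0^1w$. By \eqref{eq:hardy} and \eqref{eq:rio}, removing the centered version of this part changes $S_n/\sqrt n$ in $L_2$, and also $\sigma_f$, by at most $\sqrt8\,\eps(y_B)$. This tends to zero as $B\to\infty$. After scaling we may therefore assume $|f|\le1$.

Since $(a_k)$ is monotone and summable, $ka_k\to0$ and $\sum_{k<m}(k+1)^2a_k=o(m^2)$. Choose $m=m_n$, depending only on $a$, such that $m/\sqrt n\to\infty$, $m/n\to0$ and $\sum_{k<m}(k+1)^2a_k=o(n)$. Take $N=\lfloor n/(m+q)\rfloor$ blocks of length $m$, separated by gaps of length $q=\lceil\sqrt n\,\rceil$.

The covariances are bounded by $4a_k$. Hence the sum of the $o(n)$ omitted terms has variance $o(n)$, and $N\Var(S_m)/n-\sigma_f^2\to0$. Replacing the blocks by independent copies changes the characteristic function by at most $16Na_q\to0$. Splitting each ordered quadruple of indices at its largest gap gives
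\[
\Ex S_m^4\le c\Big(m^2\,\Gamma(1)^2+m\sum_{k<m}(k+1)^2a_k\Big),
\]
so that $N\,\Ex S_m^4/n^2\to0$. Lyapunov's theorem applies, and all bounds are uniform.
\end{proof}

The claim about $\hat\theta$ follows from \eqref{eq:bound}, \eqref{eq:hnorm} and Lemma \ref{lem:clt}. For the correlations, write
\[
\hat\rho_p=\frac{\hat\theta^{XY}-\bar J^2}{\big((\hat\theta^{XX}-\bar J^2)(\hat\theta^{YY}-\bar J^2)\big)^{1/2}},\qquad\bar J=\frac1n\sum_{j=1}^nJ_p\Big(\frac j{n+1}\Big),
\]
where the three statistics $\hat\theta$ use $J=K=J_p$. Because $W$ and $W'$ are independent, their targets are $\rho_p(\tau_p^X\tau_p^Y)^{1/2}$, $\tau_p^X$ and $\tau_p^Y$.

Assume $(\mathrm M_p)$. For $J=J_p$ and $K=1$ we have $\theta=0$, and $h=0$ by \eqref{eq:parts}. Thus Proposition \ref{prop:lin} gives $\bar J=o(n^{-1/2})$. It also linearizes the three statistics, whose linear terms are uniformly $O_\PP(n^{-1/2})$ by \eqref{eq:hnorm}, \eqref{eq:hardy} and \eqref{eq:rio}. A Taylor expansion yields
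\[
\sqrt n(\hat\rho_p-\rho_p)=\frac1{\sqrt n}\sum_{i=1}^n\psi_p(Z_i)+o_\PP(1)\quad\text{uniformly on }\cP(a,\tau),
\]
with $\|\psi_p(Z)\|_y\le48\,\tau^{-1}\int_0^yw$. Absolute convergence and boundedness of the covariance series follow from \eqref{eq:hardy}, \eqref{eq:rio} and polarization. Lemma \ref{lem:clt} now proves the claim under $(\mathrm M_1)$.

Under $(\mathrm M_2)$, choose a process in $\cP(a,\tau)$ for each $n$. Every subsequence has a further subsequence along which $\Sigma$ converges. Along it, Lemma \ref{lem:clt} and the Cram\'er--Wold device give convergence to the normal law with the limiting covariance matrix. This proves the uniform statement. \qed

\section*{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:ci}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under $(\mathrm M_1)$, the first claim of Proposition \ref{prop:lin} shows that $\hat\rho_2$ is consistent. In case (i), therefore, $\hrL=\operatorname{sign}(\rho_1)\hat\rho_1$ with probability tending to one, and Proposition \ref{prop:clt} applies.

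In general, $\sqrt n(\hrL-\rL)$ is the value of
\[
g_n(x_1,x_2)=\max_p|\sqrt n\rho_p+x_p|-\sqrt n\rL
\]
at $x_p=\sqrt n(\hat\rho_p-\rho_p)$. The function $g_n$ has Lipschitz constant $1$, so (iii) follows from Proposition \ref{prop:clt}. For a fixed process, $g_n(x_1,x_2)$ tends to the maximum of $ex_p$ over the pairs $(p,e)$ with $e=\pm1$ and $e\rho_p=\rL$. As $(G_1,G_2)$ and $(-G_1,-G_2)$ have the same law, this gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
It suffices to argue along sequences in $\cP(a,\tau)$ for which $\Sigma_{pp}\to\sigma_p^2$, $p=1,2$. Consider the empirical distribution function of the values $\sqrt b(\hat\rho_p^{(l)}-\rho_p)$ at a point $x\ne0$. By Proposition \ref{prop:clt}, its mean tends to the $\mathcal N(0,\sigma_p^2)$ distribution function at $x$. Its variance is at most $2\Gamma(1)/\lfloor n/b\rfloor\to0$. Since $\sqrt b(\hat\rho_p-\rho_p)\to0$ in probability, we obtain $\hat\sigma_p\to\max(\eta,\sigma_p)$ in probability. This proves the claim on the length.

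Choose $(p,e)$ with $e\rho_p=\rL$. If $\rL$ exceeds the upper endpoint, then $e\sqrt n(\hat\rho_p-\rho_p)<-z_{1-\gamma/2}\hat\sigma_p$. This has asymptotic probability at most $\gamma/2$.

If $\rL$ is below the lower endpoint, then some $(p,e)$ satisfies
\[
e\sqrt n(\hat\rho_p-\rho_p)>z_{1-\gamma/(2\hat m)}\hat\sigma_p+\sqrt n(\rL-e\rho_p).
\]
Let $m_0$ be the number of pairs with $\sqrt n(\rL-e\rho_p)\le\frac12\log n$. With probability tending to one, $\hat m\ge m_0$ and no other pair satisfies the display. Each of the $m_0$ pairs then contributes asymptotically at most $\gamma/(2m_0)$.

Finally, if $|\rho_p|=\rL$ for exactly one $p$, then with probability tending to one $\hat m=1$ and $I_n$ has the endpoints $|\hat\rho_p|\pm z_{1-\gamma/2}\hat\sigma_p/\sqrt n$. This gives the last claim.
\end{proof}

\section*{Proof of Theorem \ref{thm:sharp}}

We keep the law $P$ of each pair fixed and arrange for large values of $\psi=\psi_p$ to occur in rare long runs. Constants may now depend on $P$.

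\medskip\noindent\textit{Construction.}
The density of a Lancaster law is at least $c_1\exp(-c_2(x^2+y^2))$ for some $c_1,c_2>0$. By \eqref{eq:lanc}, $\psi=(1-\rho_p+o(1))z^{2p}/p!$ uniformly on $[z,z+1]^2$ as $z\to\infty$. Let $E_j$ be this square for $z=c_3\sqrt j$, with $c_3>0$ small. Then there is a $j_0\ge6$ such that
\[
P(E_j)\ge2^{-j/2}\quad\text{and}\quad\psi\ge c\,j^p\text{ on }E_j,\qquad j\ge j_0.
\]
Let $P_j=P(\,\cdot\mid E_j)$. Put $b_j=\min(a_{2^j},2^{-j})$ and $\pi_j=b_j-b_{j+1}\in[0,2^{-j}]$. Since $(\mathrm M_p)$ fails, Cauchy condensation gives $\sum_j2^jj^{2p}a_{2^j}=\infty$, and hence $\sum_j2^jj^{2p}b_j=\infty$. Inserting $b_j=\sum_{l\ge j}\pi_l$ and exchanging the sums, we find
\begin{equation}\label{eq:div}
\sum_j\pi_j\,2^jj^{2p}=\infty.
\end{equation}

Let $\xi_{j,l}$, $j\ge j_0$, $l\in\Z$, be independent Bernoulli variables with means $q_j=2^{-j}\pi_j$. Fix a set $\cJ\subset\{j_0,j_0+1,\dots\}$. Let $L_i$ be the smallest $j\in\cJ$ such that $\xi_{j,l}=1$ for some $l\in(i-2^j,i]$, and let $L_i=0$ if there is none. Then $\lambda_j=\PP(L_i=j)\le\pi_j$ for $j\in\cJ$, and $\lambda_0=\PP(L_i=0)\ge1/2$. As measures, $\sum_{j\in\cJ}\lambda_jP_j\le\sum_{j\ge6}2^{-j/2}P\le P$. Hence
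\begin{equation}\label{eq:P0}
P=\lambda_0P_0+\sum_{j\in\cJ}\lambda_jP_j
\end{equation}
defines a probability measure $P_0$. Generate $Z_i$ with law $P_{L_i}$, as a function of $L_i$ and of a fresh uniform variable. The resulting sequence, which we call the $\cJ$-process, is stationary with $Z_i\sim P$.

Recompute $(Z_i)_{i\ge k}$ after setting $\xi_{j,l}=0$ for all $l\le0$. The result is independent of $(Z_i)_{i\le0}$. Only levels with $2^j>k$ are affected, so it differs from $(Z_i)_{i\ge k}$ with probability at most $\sum_{j:\,2^j>k}\pi_j\le a_k$. Thus $\alpha_k\le a_k$.

\medskip\noindent\textit{The asymptotic variance.}
Let $\cJ$ be finite. Then the process has finite range of dependence. By Proposition \ref{prop:clt}, $\sqrt n(\hat\rho_p-\rho_p)$ is asymptotically normal with variance $\sigma_\cJ^2=\lim_nn^{-1}\Var\sum_{i=1}^n\psi(Z_i)$.

For $j\in\cJ$ and $l\in(i-2^j,i]$ put
\[
\delta_j=\Ex[\psi(Z_i)\mid\xi_{j,l}=1]-\Ex[\psi(Z_i)\mid\xi_{j,l}=0],
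\]
which does not depend on $i$ or $l$. Switching $\xi_{j,l}$ from $0$ to $1$ moves $L_i$ to $j$ if it was $0$ or larger than $j$, and otherwise leaves it unchanged. Before the switch, $L_i=0$ with probability at least $1/2$, and $L_i=j'>j$ with probability at most $\pi_{j'}$. We have $0\le P_{j'}\psi\le2^{j'/2}P|\psi|$ for $j'\ge j_0$. Also $P_0\psi\le0$, by \eqref{eq:P0} and $P\psi=0$. Therefore
\[
\delta_j\ge\tfrac12P_j\psi-\sum_{j'>j}\pi_{j'}P_{j'}\psi\ge\tfrac12P_j\psi-P|\psi|\ge c\,j^p,
\]
provided $j_0$ was chosen large enough, in terms of $P$ only.

For $1\le l\le n-2^j+1$, the covariance of $\sum_{i=1}^n\psi(Z_i)$ with $\xi_{j,l}$ is $q_j(1-q_j)2^j\delta_j$. Bessel's inequality for the standardized $\xi_{j,l}$ gives
\begin{equation}\label{eq:var}
2\sigma_\cJ^2\ge S_\cJ:=\sum_{j\in\cJ}q_j4^j\delta_j^2\ge c\sum_{j\in\cJ}\pi_j\,2^jj^{2p}.
\end{equation}

\medskip\noindent\textit{Proof of (i).}
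Choose $e=\pm1$ with $e\rho_p=\rL$, so that $\hrL-\rL\ge e(\hat\rho_p-\rho_p)$. We construct finite sets $\cJ_1\subset\cJ_2\subset\cdots$ and sample sizes $n_1<n_2<\cdots$ in turn. By \eqref{eq:div} and \eqref{eq:var}, we can choose $\cJ_m$ with $\sigma_{\cJ_m}\ge m^2$. For $m\ge2$ we can do so while adding to $\cJ_{m-1}$ only indices $j>\max\cJ_{m-1}$ with $2^j\ge(m-1)n_{m-1}$. By asymptotic normality, we can then choose $n_m$ such that the $\cJ_m$-process satisfies
\[
\PP\big(\sqrt n(\hrL-\rL)>m\big)\ge\tfrac12-\tfrac1m\qquad\text{for }n=n_m.
\]

Let $\cJ=\bigcup_m\cJ_m$. Then $\pi_*=\sum_{j\in\cJ\setminus\cJ_m}\pi_j\le2/(mn_m)$. Build the $\cJ$-process and the $\cJ_m$-process from the same $\xi_{j,l}$. Their levels at a given time differ with probability at most $\pi_*$. They share the values $\lambda_j$, $j\in\cJ_m$, so by \eqref{eq:P0} their laws $P_0$ differ by at most $2\pi_*$ in total variation. The laws of the two samples of size $n_m$ therefore differ by at most $3n_m\pi_*\le6/m$. For the $\cJ$-process, the probability in the last display is thus at least $1/2-7/m$ for every $m$. This proves (i).

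\medskip\noindent\textit{Proof of (ii).}
Let $P$ be the equal mixture of the normal laws with correlations $\pm1/2$. Then $\rho_1=0$, $\rho_2=1/4$ and $p=2$. Fix a finite $\cJ$ with $S_\cJ>0$. For small $t\ge0$ replace $q_j$ by $q_j(1-t2^j\delta_j)$ for $j\in\cJ$, keeping $P_0$ and all $P_j$ fixed. The means do not increase, so the new process lies in $\cP(a,1)$.

The probabilities $\lambda_j$ are now polynomials in $t$. Hence the law $P^t$ of $Z_0$ has $P$-density $1+tg+O(t^2)$, uniformly, with $g$ bounded and $Pg=0$. Since $2^j$ variables $\xi_{j,l}$ act on $Z_0$, differentiating $P^t\psi$ at $t=0$ gives $P(\psi g)=-S_\cJ$.

The marginal distribution functions $F_X^t,F_Y^t$ of $P^t$ differ from $\Phi$ by at most a constant multiple of $t\min(\Phi,1-\Phi)$. For $q=1,2$, the function $\min(u,1-u)|J_q'(u)|$ is bounded and $J_q$ grows at most logarithmically. By dominated convergence we may therefore differentiate
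\[
\rho_q(P^t)=\int J_q(F_X^t(x))\,J_q(F_Y^t(y))\,\dd P^t(x,y)
\]
under the integral at $t=0$. By \eqref{eq:h}, the derivative is $P(\psi_qg)$. As $\rho_2>|\rho_1|$, it follows that
\[
\rL(P^t)=\tfrac14-tS_\cJ+o(t).
\]

Take $t=3x/(\sqrt nS_\cJ)$. For large $n$, the values $\rL(P^t)$ and $\rL(P)$ are more than $2x/\sqrt n$ apart. For large $n$, the sample also depends on at most $2n$ variables $\xi_{j,l}$ per level, and on additional randomness whose law does not involve $t$. The Kullback--Leibler divergence of Bernoulli$(q(1-z))$ from Bernoulli$(q)$ is at most $2qz^2$ for $q\le1/2$. The divergence between the laws of the two samples is therefore at most $4nt^2S_\cJ=36x^2/S_\cJ$.

By Pinsker's inequality, any estimator has error larger than $x/\sqrt n$ with probability at least $\frac12\big(1-(18x^2/S_\cJ)^{1/2}\big)$ under one of the two processes. By \eqref{eq:div} and \eqref{eq:var}, $S_\cJ$ can be made arbitrarily large. \qed

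\end{document}
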